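# Convergence of accelerated methods for semi-algebraic and analytic problems: Nesterov's algorithm, vanishing friction, and Euler fields

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove that Nesterov's accelerated gradient method, with its usual momentum and no restart or safeguard, converges at an accelerated rate on a large class of nonconvex problems. Let $f$ be real-analytic, or semi-algebraic of class $C^4$. Assume that the iterates are bounded, and that the constant stepsize is small in terms of this bound and of the derivatives of $f$ of orders two to four. Then the iterates have finite length, converge to a critical point $x^*$, and satisfy $f(x^k)\le f(x^*)+O(k^{-\nu})$ for some $\nu>2$. This holds for momentum coefficients $1-\alpha/k+o(1/k)$ whenever $\alpha>3/2$. We obtain the same conclusions for bounded solutions of $\ddot x+\frac{\alpha}{t}\dot x+\partial f(x)\ni0$, with $f$ semi-algebraic or subanalytic, when $f$ is locally Lipschitz and $\alpha>3$, or when $\nabla f$ is locally Lipschitz and $\alpha>2$. The three thresholds are sharp for the rate. The main tool is a Lipschitz vector field, with a nearly optimal constant, which takes over the role played by $x-x^*$ in convex analysis.

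**2020 Mathematics Subject Classification:** 90C26, 65K10, 34D05, 14P10, 32B20.

**Keywords:** Nonconvex optimization, Nesterov acceleration, vanishing friction, finite length, o-minimal structures, Lipschitz stratifications, Lipschitz selections, modified energy.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a possibly nonconvex function. We study *inertial methods whose friction vanishes with time*. The model is Nesterov's algorithm [25],

$$y^k=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}=y^k-s\nabla f(y^k),\qquad k\ge1,\tag{1}$$

where $s>0$ is fixed and $\beta_k=1-\alpha/k+o(1/k)$. The classical choices of $\beta_k$ have $\alpha=3$. The continuous counterpart of (1) is the nonautonomous gradient system [30]

$$\ddot x(t)+\frac\alpha t\,\dot x(t)+\nabla f(x(t))=0.\tag{2}$$

Attouch, Bolte and Svaiter [2] proved that bounded descent sequences for semi-algebraic and tame problems have finite length. Their argument combines the Kurdyka–Łojasiewicz (KL) inequality with a relative error condition, a continuity condition, and a decrease of at least $a\|x^{k+1}-x^k\|^2$ per step, with $a>0$ fixed. The same strategy applies when the momentum stays bounded away from $1$ [27, 22], and to second-order systems with constant friction [6]. It does not reach (1), where the coefficient $a$ supplied by the friction is of order $1/k$. The gap matters, because descent methods can be slow. On $f(x)=x^{2m}$, $m\ge2$, the gradient method gives values of order $k^{-m/(m-1)}$, and this exponent can be arbitrarily close to $1$.

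For convex $f$, both (1) and (2) are well understood. The values converge at the rate $O(k^{-2})$ for $\alpha=3$ [25, 30], and $o(k^{-2})$ for $\alpha>3$ [4]. Convergence of the iterates and trajectories was proved for $\alpha>3$ in [10, 3], and for $\alpha=3$ in [18, 8]. These proofs use the inequality

$$\langle x-x^*,\nabla f(x)\rangle\ge f(x)-f(x^*).\tag{3}$$

Finer rates, and some nonconvex extensions, are obtained by assuming a variant of (3); see [5, 15]. Without such an assumption, one usually modifies the algorithm by a monitoring step or a reset of the momentum [23, 19]. Differential equations with vanishing friction and a nonconvex potential were studied in [9, 17], under restrictions on the dimension or on the critical points. To our knowledge, convergence of the unmodified method (1), or of (2), was not known even for polynomials.

The purpose of this article is:

– to show that an approximate form of (3) holds for all locally Lipschitz semi-algebraic or subanalytic functions, once $x-x^*$ is replaced by a suitable vector field;

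– to deduce an abstract convergence theorem, in the spirit of [2], for methods with vanishing friction;

– to apply it to Nesterov's algorithm with its classical parameters.

Section 2 contains the geometry and the abstract theorem. For each small energy level $E$ we construct a small vector field $V$ such that $\langle V,\nabla f\rangle\ge f$ on $[f\le E]$, up to controlled errors (Theorem 2.4). We call it an *Euler field*, after Euler's identity for homogeneous functions. Its Lipschitz constant determines which $\alpha$ are allowed, so a constant depending on $f$ or on $n$ would not reach $\alpha=3$. We obtain a universal one. The construction uses Lipschitz stratifications [28, 26], which were applied to subgradient methods in [21, 11], and the selection theorem of Fefferman and Shvartsman [14].

Section 3 treats algorithm (1). Without convexity, its usual energy need not decrease. We build a modified energy which does, when $f$ is $C^4$, the iterates are bounded and the step is small. This leads to our main result, Theorem 3.2. For coercive functions and zero initial velocity, small steps also guarantee boundedness (Corollary 3.3). Two examples show that the rate can fail when $\alpha\le3/2$, and that the step cannot be chosen from the Lipschitz constant of $\nabla f$ alone.

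Section 4 treats the continuous system, with nonsmooth potentials allowed. All the convergence results also cover frictions of order $k^{-\rho}$ or $t^{-\rho}$ with $0<\rho<1$, with no threshold and with a rate exponent $\nu>1+\rho$.

## 2 An abstract convergence result for inertial methods

Balls are closed and Euclidean. For a locally Lipschitz function, $\partial f$ is the Clarke subdifferential, and $x$ is *critical* if $0\in\partial f(x)$. The letter $C$ denotes constants that may change from line to line.

### 2.1 Some tools from tame geometry

We refer to [13] for o-minimal structures. We use freely the monotonicity theorem, definable choice, and the uniform bound on the number of connected components in a definable family.

**Definition 2.1.** A locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ is *polynomially tame* if its restriction to each ball is definable in a polynomially bounded o-minimal structure.

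Real-analytic functions are polynomially tame, and so are locally Lipschitz semi-algebraic or subanalytic functions. Below, "definable" refers to a polynomially bounded structure.

Let $E\mapsto w(E)\in\mathbb R^d$ be a nonzero definable germ at $0^+$. By [24], $w(E)=E^q\,\bar w(E)$ for some real $q$ and some definable $\bar w$ with a finite nonzero limit. Each coordinate of $E\bar w'(E)$ has a limit, which must be $0$ because $1/E$ is not integrable. Hence

$$Ew'(E)=q\,w(E)+o(\|w(E)\|).\tag{4}$$

In particular, a definable germ tending to $0$ is bounded by a positive power of $E$.

Let $f$ be polynomially tame and let $B$ be a ball. By the projection formula of [7], a neighborhood of $B$ has a finite partition into definable $C^1$ manifolds $S$, on each of which $f$ is $C^1$, such that

$$\langle\xi,v\rangle=D(f|_S)(x)\,v\qquad\text{for all }x\in S,\ v\in T_xS,\ \xi\in\partial f(x).\tag{5}$$

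We also need the two following theorems.

**Theorem 2.2** (Lipschitz stratifications [28, 26])**.** *Let $Z$ be a compact definable set of dimension $n$, with finitely many given definable subsets. There are a constant $C$ and closed definable sets $\emptyset=Z^{-1}\subset Z^0\subset\dots\subset Z^n=Z$ with the following properties.*

(a) *Each $Z^j\setminus Z^{j-1}$ is empty or is a $C^1$ manifold of dimension $j$. Its components are called strata, and each given subset is a union of strata.*

(b) *Put $d_j(z)=\min\{1,\operatorname{dist}(z,Z^j)\}$, with $d_j=1$ if $Z^j=\emptyset$. For $p\in Z^j\setminus Z^{j-1}$ and $w\in T_pZ^j$, there is a vector field on $Z$, tangent to all strata, which equals $w$ at $p$ and has Lipschitz constant at most $C\|w\|/d_{j-1}(p)$.*

Item (b) is the extension property of Lipschitz stratifications, applied to the field equal to $0$ on $Z^{j-1}$ and to $w$ at $p$.

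**Theorem 2.3** (Finiteness principle [14])**.** *For each $n$ there is a constant $\Gamma$ with the following property. Let $\mathcal K$ map the points of a metric space to nonempty compact convex subsets of $\mathbb R^n$. If the restriction of $\mathcal K$ to every set of at most $2^n$ points has an $\ell$-Lipschitz selection, then $\mathcal K$ has a $\Gamma\ell$-Lipschitz selection.*

### 2.2 Euler fields

The next result is stated at the level $0$. It will be applied to $f$ minus a constant.

**Theorem 2.4** (Euler fields)**.** *Let $f$ be polynomially tame, let $B$ be a ball, and let $c,\varepsilon>0$. There exists $\delta\in(0,\frac12)$ such that, for every sufficiently small $E>0$, there is a map $V:B\to\mathbb R^n$ satisfying:*

(i) $\|V(x)\|\le E^\delta$ *for all $x\in B$;*

(ii) *$V$ is $(c+\varepsilon)$-Lipschitz;*

(iii) *for all $x\in B$ with $f(x)\le E$,*

$$\langle V(x),\xi\rangle\ge f(x)-\varepsilon\big(E+|f(x)|\big)-E^c\|\xi\|\qquad\forall\xi\in\partial f(x).\tag{6}$$

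We first solve the problem on finite sets, by differentiating along definable curves, as in classical proofs of Łojasiewicz-type inequalities (see, e.g., [20]). A direct use of Theorem 2.3 would then multiply the Lipschitz constant by $\Gamma$. To avoid this loss, we construct an explicit field with constant close to $c$, and use Theorem 2.3 only for a small correction.

By increasing $c$ slightly and decreasing $\varepsilon$, we may assume that $c$ is rational. Call a vector $v$ *$\varepsilon$-admissible at $x$* if $f(x)>E$, or if (6) holds with $v$ in place of $V(x)$. These vectors form a closed convex set. Put $N=2^n$. For an integer $M\ge1$, to be chosen later, set

$$r_i=E^{ic/M}\quad(1\le i\le M),\qquad q_E(z)=\frac cM\,\#\{i:\|z\|<r_i\}.$$

Until the end of the proof, the constants $C$ depend only on $f$, $B$ and $c$.

**Lemma 2.5** (Finite sets)**.** *Given $M$ and $\varepsilon$, there is $\delta_1>0$ such that, for all small $E$ and all $x_1,\dots,x_N\in B$, there are vectors $v_1,\dots,v_N$ of norm at most $E^{\delta_1}$ with the following properties: each $v_a$ is $\frac\varepsilon2$-admissible at $x_a$, and*

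$$\|v_a-v_b-q_E(x_a-x_b)(x_a-x_b)\|\le\frac{2c}M\|x_a-x_b\|\qquad\forall a,b.\tag{7}$$

*Proof.* Call a family $(v_a)$ feasible if it satisfies (7) and the admissibility conditions. Let $\omega(E,x_1,\dots,x_N)$ be the minimum of $1$ and of the infimum of $\max_a\|v_a\|$ over feasible families. This function is definable. It suffices to show that its supremum over $B^N$ tends to $0$ with $E$, since the supremum is then bounded by a power of $E$. By definable choice, there are definable curves $x_a(E)\in B$ along which $\omega$ is at least half of this supremum. So it is enough to find feasible vectors $v_a(E)\to0$ along these curves.

Declare $a$ and $b$ equivalent if $x_a-x_b=o(E^c)$. Choose one curve in each class, and let $z_a$ be the curve chosen in the class of $a$. Define

$$v_a=Ez_a'+c\,(x_a-z_a).$$

By (4), $v_a\to0$ and $v_a=Ex_a'+o(E^c)$.

If $a$ and $b$ are equivalent, then $v_a-v_b=c(x_a-x_b)$ and $q_E(x_a-x_b)=c$ for small $E$. Otherwise $\|x_a-x_b\|$ has exact order $E^q$ for some $q\in[0,c]$. Then (4) gives

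$$v_a-v_b=q(x_a-x_b)+o(\|x_a-x_b\|),$$

while $|q_E(x_a-x_b)-q|\le c/M$ for small $E$. This proves (7).

It remains to check admissibility when $w(E):=f(x_a(E))\le E$ for all small $E$. The curve $x_a$ is eventually $C^1$ and contained in one of the manifolds $S$. By (5),

$$\langle v_a,\xi\rangle\ge Ew'(E)-E^c\|\xi\|\qquad\forall\xi\in\partial f(x_a).$$

If $w\equiv0$ we are done. Otherwise, let $q$ be the exponent of $w$ in (4). If $q>1$, both $w$ and $Ew'$ are $o(E)$. If $q=1$, then $Ew'=w+o(|w|)$. If $q<1$, the inequality $w\le E$ forces $w<0$, so that $qw\ge w$. In all cases $Ew'\ge w-o(E+|w|)$. □

By (7), the vectors $v_a$ behave like a sum of $M$ terms of weight $c/M$. The $i$-th term acts as the identity at distances below $r_i$, and has negligible increments at larger distances. The next lemma gives globally defined maps with this behavior, modulo directions along which $f$ hardly varies.

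**Lemma 2.6** (Regular scales)**.** *There exist $m\in\mathbb N$, $\lambda_0>0$, sets $\Sigma(x)\subset\mathbb R_+$ $(x\in B)$ with at most $m$ elements, and smooth maps $W_r:B\to\mathbb R^n$ $(0<r<1)$ with*

$$\|W_r\|\le Cr,\qquad\|DW_r\|\le C,$$

*such that the following holds. Let $x\in B$ and $0<\lambda<\lambda_0$, and assume that $[\lambda r,r/\lambda]\cap\Sigma(x)=\emptyset$. Then $\|DW_r(x)\|\le1+C\lambda$, and there is a map $\zeta:B\cap B(x,\lambda r)\to\mathbb R^n$ such that:*

(a) *$\|\zeta(x')\|\le C\lambda r$, and $|\langle\zeta(x'),\xi\rangle|\le C\lambda|f(x')|$ for all $\xi\in\partial f(x')$;*

(b) *the map $x'\mapsto W_r(x')+\zeta(x')-x'$ is $C\lambda$-Lipschitz.*

*Proof.* Apply Theorem 2.2 to

$$Z=(B\times\{0\})\cup\operatorname{Graph}(f|_B)\subset\mathbb R^{n+1},$$

the given subsets being $B\times\{0\}$ and the graphs of $f|_{S\cap B}$, with $S$ as in (5). Write $\iota(x)=(x,0)$, and let $\pi:\mathbb R^{n+1}\to\mathbb R^n$ forget the last coordinate. Define

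$$U_r(z)=\min\Big\{\tfrac12\operatorname{dist}(z,Z^j)^2+jr^2:\ Z^j\ne\emptyset\Big\}.$$

Let $\chi$ be a smooth probability density supported in $B(0,\frac14)\subset\mathbb R^n$, let $\chi_r=r^{-n}\chi(\cdot/r)$, and put

$$W_r=\nabla\big((U_r\circ\iota)*\chi_r\big).$$

Taking $j=n$ shows that $0\le U_r\circ\iota\le(n+1)r^2$ within distance $r$ of $B$. Differentiating the kernel gives the bounds on $W_r$ and $DW_r$.

Fix $x\in B$ and put $z=\iota(x)$. For each nonempty $Z^j$, choose a point $p_j\in Z^j$ nearest to $z$. If $p_j\notin Z^{j-1}$, put $T_j=T_{p_j}Z^j$. Let $\Sigma(x)$ consist of the numbers $d_j(z)$, $-1\le j\le n$, and of the distances from $z$ to the isolated points of the sets $Z^j\cap(z+T_j^\perp)$. Affine sections of $Z^j$ form a definable family, so the cardinality of $\Sigma(x)$ is bounded independently of $x$.

Assume now that $[\lambda r,r/\lambda]$ misses $\Sigma(x)$, with $\lambda$ small. Since $1=d_{-1}(z)\ge\dots\ge d_n(z)=0$, there is $j\ge0$ with

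$$d_j(z)<\lambda r,\qquad d_{j-1}(z)>r/\lambda .$$

Put $p=p_j$ and $T=T_j$, and let $\Pi$ be the orthogonal projection onto $T$. We have $d_{j-1}(p)\ge r/(2\lambda)$. Apply Theorem 2.2(b) to an orthonormal basis of $T$. This gives linear maps $\Xi(y):T\to\mathbb R^{n+1}$, $y\in Z$, such that $\Xi(p)$ is the inclusion, the range of $\Xi(y)$ is tangent to the stratum of $y$, and $\Xi$ is $(C\lambda/r)$-Lipschitz.

*Step 1: at scale $r$, the set $Z^j$ is close to $z+T$.* The ball $B(z,4r)$ misses $Z^{j-1}$. At each point $y$ of $Z^j$ in this ball, the tangent space is the range of $\Xi(y)$. It is thus the graph of a linear map $T\to T^\perp$ of norm at most $C\lambda$. Since $Z^j$ is closed, segments of $T$ can be lifted to $Z^j$ through the local diffeomorphism $\Pi$. Consequently, for $y\in Z^j\cap B(z,r)$ and $w\in T$ with $\|w\|\le r$, there is $y'\in Z^j$ with

$$y'-y-w\in T^\perp,\qquad\|y'-y-w\|\le C\lambda r.$$

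Taking $y=p$, we see that every point of $(z+T)\cap B(z,r)$ is within $C\lambda r$ of $Z^j$.

Conversely, let $y\in Z^j\cap B(z,r)$ and take $w=-\Pi(y-z)$. Then $y'$ belongs to $Z^j\cap(z+T^\perp)$ and $\|y'-z\|\le2r$. By transversality, $y'$ is an isolated point of this section. Thus $\|y'-z\|\in\Sigma(x)$, which forces $\|y'-z\|<\lambda r$. Hence $\operatorname{dist}(y,z+T)\le C\lambda r$.

*Step 2: the derivative of $W_r$.* Let $z'\in B(z,r/3)$. Its nearest points in $Z^j$ and in $z+T$ lie in $B(z,r)$. By Step 1, its distances to these two sets differ by at most $C\lambda r$. Moreover, the minimum defining $U_r(z')$ is attained at $j$. Indeed, $\frac12\operatorname{dist}(z',Z^j)^2<r^2$ excludes larger indices, and $d_{j-1}(z)>r/\lambda$ excludes smaller ones. Therefore

$$U_r(z')=\tfrac12\|(I-\Pi)(z'-z)\|^2+jr^2+O(\lambda r^2).$$

Convolving and differentiating twice, we obtain

$$\|DW_r(x')-(I-\pi\Pi\iota)\|\le C\lambda\qquad\text{on }B\cap B(x,\lambda r).\tag{8}$$

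Since $I-\pi\Pi\iota=\pi(I-\Pi)\iota$ has norm at most $1$, the bound on $DW_r(x)$ follows.

*Step 3: the map $\zeta$.* Put $w(x')=\Pi\iota(x'-x)$. This map is $1$-Lipschitz and is bounded by $\lambda r$ on $B(x,\lambda r)$.

If $|f(x)|>r$, take $\zeta=\pi w$. Then (b) follows from (8). Item (a) holds because $|f(x')|\ge r/2$ and $\partial f$ is bounded on $B$.

If $|f(x)|\le r$, take

$$\zeta(x')=\pi\,\Xi\big(x',f(x')\big)\,w(x').$$

The point $(x',f(x'))$ is within $Cr$ of $p$, so $\Xi$ differs there from the inclusion by at most $C\lambda$. Hence $\|\zeta\|\le C\lambda r$, and $\zeta-\pi w$ is $C\lambda$-Lipschitz. With (8), this gives (b).

By (5), the last coordinate of $\Xi(x',f(x'))w(x')$ equals $\langle\zeta(x'),\xi\rangle$ for every $\xi\in\partial f(x')$. The last coordinate of $\Xi(x',0)w(x')$ is zero, since this vector is tangent to a stratum contained in $B\times\{0\}$. The Lipschitz bound on $\Xi$ yields

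$$|\langle\zeta(x'),\xi\rangle|\le\frac{C\lambda}r\,|f(x')|\,\lambda r,$$

which proves (a). □

*Proof of Theorem 2.4.* Put $\lambda=E^{c/(3M)}$, and take $E$ so small that $\lambda<\min\{\lambda_0,\frac12,\frac1M\}$. The intervals $I_i=[\lambda r_i,r_i/\lambda]$ are pairwise disjoint. Define

$$V_0=\frac cM\sum_{i=1}^MW_{r_i}.$$

For each $x\in B$, at most $m$ of the intervals meet $\Sigma(x)$. By Lemma 2.6, $\|DV_0\|\le c+C/M$ on $B$, so $V_0$ is $(c+C/M)$-Lipschitz.

Take $\delta_1$ from Lemma 2.5, with $\delta_1<\min\{1,c/M\}$. Let $\mathcal K(x)$ be the compact convex set of vectors of norm at most $2E^{\delta_1}$ that are $\varepsilon$-admissible at $x$. We claim that $x\mapsto\mathcal K(x)-V_0(x)$ has a $(C/M)$-Lipschitz selection on every set $\{x_a\}$ of at most $N$ points. In particular, its values are nonempty.

Call $i$ *regular* if $I_i$ meets none of the sets $\Sigma(x_a)$ and contains none of the distances $\|x_a-x_b\|$. All but at most $Nm+N^2$ indices are regular. For regular $i$, the relation $\|x_a-x_b\|<\lambda r_i$ is an equivalence relation, and points in different classes are more than $r_i/\lambda$ apart. In each class, choose one point $x$, and define $\zeta_i$ on that class to be the map of Lemma 2.6 for $(x,r_i)$. For the other indices, put $\zeta_i=0$.

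Let $X_i=W_{r_i}+\zeta_i$. Then

$$\big\|X_i(x_a)-X_i(x_b)-\mathbf 1_{\{\|x_a-x_b\|<r_i\}}(x_a-x_b)\big\|\le
\begin{cases}C\lambda\|x_a-x_b\|&\text{if $i$ is regular,}\\ C\|x_a-x_b\|&\text{otherwise.}\end{cases}\tag{9}$$

For regular $i$, this follows from Lemma 2.6(b) within a class, and from $\|X_i\|\le Cr_i$ between classes. For the other indices it follows from $\|DW_{r_i}\|\le C$.

Take $v_a$ from Lemma 2.5 and set

$$\tilde v_a=v_a-\frac cM\sum_i\zeta_i(x_a).$$

By Lemma 2.6(a), $\tilde v_a\in\mathcal K(x_a)$ for small $E$, uniformly in the chosen points. Moreover,

$$\tilde v_a-V_0(x_a)=v_a-\frac cM\sum_iX_i(x_a).$$

When we take increments of this expression, the terms $q_E(x_a-x_b)(x_a-x_b)$ coming from (7) and (9) cancel. The remainder is at most $(C/M)\|x_a-x_b\|$, which proves the claim.

By Theorem 2.3, $\mathcal K-V_0$ has a $(\Gamma C/M)$-Lipschitz selection $V_1$ on $B$. The constants do not depend on $M$. If $M$ was chosen large enough, then $V=V_0+V_1$ satisfies (i)–(iii) with $\delta=\delta_1/2$, for all small $E$. □

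**Corollary 2.7.** *Theorem 2.4 holds with $c=1$ and without the term $E^c\|\xi\|$ in (6). If $f$ has a locally Lipschitz gradient, the same is true with $c=\frac12$.*

*Proof.* For the first assertion, use the theorem with $c=1+\varepsilon$. Then $E^c\|\xi\|\le\varepsilon E$ for small $E$.

For the second, use it with $c=\frac12+\varepsilon$, and replace $V$ by $V+\varepsilon P\circ\nabla f$, where $P$ is the projection onto $B(0,E^\delta)$. This adds $O(\varepsilon)$ to the Lipschitz constant. It adds $\varepsilon\min\{\|\xi\|^2,E^\delta\|\xi\|\}$ to the left side of (6). Distinguishing whether or not $\|\xi\|\le E^c/\varepsilon$, we have for small $E$

$$E^c\|\xi\|\le\varepsilon\min\{\|\xi\|^2,E^\delta\|\xi\|\}+\varepsilon E.$$

In both cases we conclude by renaming $\varepsilon$ and $\delta$. □

### 2.3 A convergence result under vanishing friction

A nonnegative sequence $(\gamma_k)$ is a *friction of order* $\rho\in(0,1]$ if

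$$0<\liminf k^\rho\gamma_k\le\limsup k^\rho\gamma_k<+\infty .$$

Its *strength* is $\alpha=\liminf k\gamma_k$. The strength is $+\infty$ when $\rho<1$. We use the same terms for functions of a real variable.

Fix $a,b>0$ and $\theta\in[0,\frac12)$. We consider positions $y^k$, velocities $u^k$, subgradients $g^k\in\partial f(y^k)$ and energies $H_k\in\mathbb R$ that satisfy, for all large $k$:

**A1.** (*Dissipation*).

$$H_{k+1}+\gamma_k\|u^k\|^2+a\|g^k\|^2\le H_k;$$

**A2.** (*Newton's law with relative error*).

$$\|u^{k+1}-u^k+g^{k+1}\|\le b\gamma_k\|u^k\|,\qquad\|y^{k+1}-y^k\|\le\|u^k\|+b\|g^k\|;$$

**A3.** (*Consistency of the energy*).

$$\big|H_k-f(y^k)-\tfrac12\|u^k\|^2\big|\le\theta\|u^k\|^2+b\|g^k\|^2 .$$

**Theorem 2.8** (Convergence to a critical point)**.** *Let $f$ be polynomially tame, and let $(\gamma_k)$ be a friction of order $\rho$ and strength $\alpha>\frac32+2\theta$. Assume that A1–A3 hold and that $(y^k)$ is bounded. Then*

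$$\sum_k\big(\|y^{k+1}-y^k\|+\|u^k\|\big)<+\infty,$$

*and $y^k$ converges to a critical point $x^*$. Moreover, there are $\nu>1+\rho$ and $C$ such that, for all $k\ge1$,*

$$f(y^k)-f(x^*)\le\frac C{k^{\nu}},\qquad\frac1k\sum_{j=k}^{2k}|f(y^j)-f(x^*)|\le\frac C{k^{\nu}},\qquad\sum_{j\ge k}\|g^j\|^2\le\frac C{k^{\nu}}.\tag{10}$$

*Proof.* Let $B$ be a ball containing $(y^k)$. The vectors $g^k$ are bounded, so $H_k$ is bounded below by A3. By A1 it converges. Subtracting its limit from $f$ and from $H_k$, we may assume that $H_k$ eventually decreases to $0$. For large $K$ and $k$, A1 and A3 give

$$\sum_{k\ge K}\big(\gamma_k\|u^k\|^2+a\|g^k\|^2\big)\le H_K,\tag{11}$$

$$f(y^k)\le(1+b/a)H_k,\qquad|f(y^k)|\le H_k+\|u^k\|^2+b\|g^k\|^2.\tag{12}$$

We shall show that, on average, a definite fraction of the energy is kinetic. The friction then forces the energy to decay.

*Step 1: parameters.* Choose $\alpha'\in(0,\alpha)$ and $c\in(\frac14,\frac12)$ such that

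$$\mu:=\frac{\alpha'}{c+\frac12+\theta}>2.$$

Then choose $h\in(0,1)$ and $\nu_0>2$ such that

$$1+\frac{\mu h}{1+h}>(1+h)^{\nu_0}.\tag{13}$$

Let $\varepsilon\in(0,h/4)$, to be fixed in Step 3, and let $\delta$ be given by Theorem 2.4. Since $c>\frac14$ and $\rho\le1$, we can choose $\nu\in(1+\rho,\nu_0]$ with

$$\nu(1-2\delta)<1+\rho,\qquad\nu(1-2c)<1.\tag{14}$$

In Steps 2 and 3, the constants $C$ do not depend on $\varepsilon$ or $K$. The symbols $o$ and $O$ refer to $K\to\infty$ with $\varepsilon$ fixed.

*Step 2: potential and kinetic energy.* Let $K$ be large, and suppose that $H_K\ge K^{-\nu}$. Put

$$K'=\lceil(1+h)K\rceil,\qquad E=(1+b/a)H_K,\qquad\mathcal S=\sum_{K\le k<K'}\|u^k\|^2 .$$

By A1,

$$\mathcal S\le\frac{K'}{\alpha'}(H_K-H_{K'})\le CKE.\tag{15}$$

Hence there are integers $i\in[K,K+\varepsilon K]$ and $j\in[K'-\varepsilon K,K')$ such that $\|u^i\|$ and $\|u^j\|$ are at most $C\sqrt{E/\varepsilon}$.

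Let $V$ be the Euler field at level $E$, and put $V^k=V(y^k)$. Summation by parts gives

$$\sum_{i<k\le j}\langle V^k,u^{k-1}-u^k\rangle=\langle V^{i+1},u^i\rangle-\langle V^j,u^j\rangle+\sum_{i<k<j}\langle V^{k+1}-V^k,u^k\rangle .$$

Using A2 and Theorem 2.4(i)–(ii), we deduce

$$\sum_{i<k\le j}\langle V^k,g^k\rangle\le(c+\varepsilon)\Big(\mathcal S+b\sum\|g^k\|\|u^k\|\Big)+E^\delta\Big(\|u^i\|+\|u^j\|+b\sum\gamma_k\|u^k\|\Big),\tag{16}$$

where unmarked sums run over $K\le k<K'$. The Cauchy–Schwarz inequality, (11) and (15) give

$$\sum\|g^k\|\|u^k\|\le CK^{1/2}E,\qquad\sum\gamma_k\|u^k\|\le CK^{(1-\rho)/2}E^{1/2},\qquad\sum\|g^k\|\le CK^{1/2}E^{1/2}.$$

Since $E\ge K^{-\nu}$, it follows from (14) that

$$E^{\delta+1/2}K^{(1-\rho)/2}=o(KE),\qquad E^{c+1/2}K^{1/2}=o(KE).\tag{17}$$

So the right side of (16) is at most $c\,\mathcal S+C\varepsilon KE+o(KE)$, and $E^c\sum\|g^k\|=o(KE)$.

By (12), $f(y^k)\le E$ for $k\ge K$, and $\sum(E+|f(y^k)|)\le CKE$. We may therefore sum (6) to obtain

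$$\sum_{i<k\le j}f(y^k)\le c\,\mathcal S+C\varepsilon KE+o(KE).\tag{18}$$

*Step 3: decay of the energy.* By monotonicity of $H_k$, A3 and (18),

$$(h-2\varepsilon)K\,H_{K'}\le\sum_{i<k\le j}H_k\le\Big(c+\frac12+\theta\Big)\mathcal S+C\varepsilon KE+o(KE).$$

Inserting (15), we get for large $K$

$$\Big(1+\frac{\mu h}{1+h}\Big)H_{K'}\le(1+C\varepsilon)H_K.$$

By (13), we can fix $\varepsilon$ so small that this implies $H_{K'}\le(K/K')^{\nu_0}H_K$ for large $K$. This was derived under the assumption $H_K\ge K^{-\nu}$. If that assumption fails, we simply use $H_{K'}\le H_K$. Thus, for every large $K$,

$$K'^{\,\nu}H_{K'}\le\max\{K^\nu H_K,\,3^\nu\}.$$

Iterating $K\mapsto K'$ and using monotonicity, we conclude that $H_k=O(k^{-\nu})$.

*Step 4: finite length.* By (11) and the Cauchy–Schwarz inequality,

$$\sum_{K\le k<2K}\big(\|u^k\|+\|g^k\|\big)\le CK^{(1+\rho-\nu)/2}.$$

The exponent is negative, so these bounds are summable over dyadic values of $K$. By A2, $(y^k)$ has finite length and converges to a point $x^*$. Since $g^k\to0$, this point is critical. Since also $u^k\to0$, A3 gives $f(x^*)=0$. The estimates (10) now follow from (11) and (12). □

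## 3 Nesterov's accelerated gradient method

We consider algorithm (1), with arbitrary $x^0,x^1\in\mathbb R^n$ and $\beta_k\in[0,1]$. For $f$ of class $C^4$ and $R>0$, put

$$\Lambda(f,R)=\max_{j=2,3,4}\ R^{j-2}\sup_{B(0,3R)}\|D^jf\|.$$

### 3.1 A modified energy

Replacing $x^k$ by $x^k/R$ and $f$ by $sR^{-2}f(R\,\cdot)$, we reduce to the case $s=R=1$. After this normalization, the derivatives of orders two to four are bounded on $B(0,3)$ by the original value of $\sigma:=s\Lambda(f,R)$. Set

$$p^k=y^k-x^k,\qquad g^k=\nabla f(y^k),\qquad u^k=x^{k+1}-x^k=p^k-g^k.$$

For $\eta>0$, and with $g=\nabla f(y)$ and $A=\nabla^2f(y)$, define

$$H(y,p)=f(y)+\frac12\|p\|^2-\frac12\langle g,p\rangle+\frac1{12}\langle Ap,p\rangle-\langle g,Ap\rangle-\eta\|p\|^2\langle y,p\rangle .\tag{19}$$

The first two corrections to the mechanical energy are of the kind used in backward error analysis [16]. They reveal a dissipation of size $\|g\|^2$, which reflects the Hessian-driven damping [1] known to be implicit in Nesterov's method [29]. An error of order $\|p\|^4$ remains. The last term absorbs it, by exploiting the fact that a bounded trajectory must turn.

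**Lemma 3.1** (Energy lemma)**.** *For each $\theta\in(0,\frac12)$ there are $\eta,\sigma_0,\bar\gamma,b>0$, depending only on $\theta$, with the following property. In the normalization above, assume that $\sigma\le\sigma_0$, that $x^{k-1},x^k,x^{k+1}\in B(0,1)$, and that $1-\beta_{k+1}\le\bar\gamma$. Then A1–A3 hold at index $k$, with*

$$H_k=H(y^k,p^k),\qquad\gamma_k=(1-\theta)(1-\beta_{k+1}),\qquad a=\eta/8.$$

*Proof.* All constants in this proof are absolute, and we assume $\sigma,\eta\le1$. We omit the index $k$. We have $\|y\|\le3$, $\|p\|\le2$, $\|u\|\le2$ and $\|g\|\le4$. Put

$$Q=\|g\|^2+\|Ap\|^2+\|p\|^4.$$

We split the iteration into a step without friction, followed by the friction.

*Step 1: the step without friction.* This step sends $(y,p)$ to $(\tilde y,u)$, where

$$\tilde y=x^{k+1}+u=y+d\in B(0,3),\qquad d=p-2g.$$

Let $\tilde g$ and $\tilde A$ be the gradient and the Hessian at $\tilde y$. Write $X\simeq Y$ if $|X-Y|\le C\sigma Q$.

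The squared norms of $p,g,u,d$ are at most $C\sqrt Q$. Hence any value of $D^3f(y)$ on three vectors taken from $\{p,u,d\}$ is $\simeq\tau$, where $\tau=D^3f(y)[p,p,p]$. Also,

$$\tilde g=g+Ap+O(\sigma\sqrt Q),\qquad\tilde Au=Ap+O(\sigma\sqrt Q).$$

Taylor's formula now gives

$$\begin{aligned}
f(\tilde y)-f(y)&\simeq\langle g,p\rangle-2\|g\|^2+\tfrac12\langle Ap,p\rangle-2\langle Ap,g\rangle+\tfrac16\tau,\\
\tfrac12\|u\|^2-\tfrac12\|p\|^2&=-\langle g,p\rangle+\tfrac12\|g\|^2,\\
\langle\tilde g,u\rangle-\langle g,p\rangle&\simeq-\|g\|^2+\langle Ap,p\rangle-3\langle Ap,g\rangle+\tfrac12\tau,\\
\langle\tilde Au,u\rangle-\langle Ap,p\rangle&\simeq-2\langle Ap,g\rangle+\tau,\\
\langle\tilde g,\tilde Au\rangle-\langle g,Ap\rangle&\simeq\|Ap\|^2 .
\end{aligned}$$

Add these relations with weights $1,1,-\frac12,\frac1{12},-1$. The terms $\langle g,p\rangle$, $\langle Ap,p\rangle$ and $\tau$ cancel, and the right side becomes

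$$-\|g\|^2-\tfrac23\langle Ap,g\rangle-\|Ap\|^2\le-\tfrac23\big(\|g\|^2+\|Ap\|^2\big).$$

For the last term of (19), expansion of $u=p-g$ and $\tilde y=y+p-2g$ gives

$$\|u\|^2\langle\tilde y,u\rangle-\|p\|^2\langle y,p\rangle\ge\|p\|^4-C\|g\|\big(\|p\|^2+\|g\|\big)\ge\tfrac12\|p\|^4-C_1\|g\|^2 .$$

If $\eta C_1\le\frac16$ and $\sigma$ is small enough in terms of $\eta$, we obtain

$$H(\tilde y,u)-H(y,p)\le-\frac\eta2Q+C\sigma Q\le-\frac\eta4Q.\tag{20}$$

*Step 2: the friction.* Let $\gamma=1-\beta_{k+1}$. The path $t\mapsto(\tilde y-tu,(1-t)u)$, $0\le t\le\gamma$, joins $(\tilde y,u)$ to $(y^{k+1},p^{k+1})$. Its first component stays in $B(0,3)$, and along it $\|\nabla f\|\le C\sqrt Q+\sigma\|u\|$. Differentiating (19) along this path gives

$$\frac{dH}{dt}\le-(1-\gamma-C\sigma-C\eta)\|u\|^2+C\sqrt Q\,\|u\|.$$

Integrate, use $C\gamma\sqrt Q\|u\|\le\frac\eta8Q+\frac{2C^2}\eta\gamma^2\|u\|^2$, and add (20). This yields

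$$H_{k+1}\le H_k-\frac\eta8Q-\gamma\Big(1-C\sigma-C\eta-\frac{C\gamma}\eta\Big)\|u\|^2 .$$

Choosing first $\eta$, and then $\sigma_0$ and $\bar\gamma$, small enough gives A1.

*Step 3: the other conditions.* Substituting $p=u+g$ in (19) gives

$$\big|H_k-f(y)-\tfrac12\|u\|^2\big|\le C(\sigma+\eta)\|u\|^2+C\|g\|\|u\|+C\|g\|^2.$$

We may require $C(\sigma_0+\eta)\le\theta/2$ in the choices above, and then A3 holds for a suitable $b\ge2$. Finally, A2 follows from

$$u^{k+1}-u^k+g^{k+1}=-(1-\beta_{k+1})u^k,\qquad y^{k+1}-y^k=\beta_{k+1}u^k-g^k.\qquad\square$$

### 3.2 General convergence result

**Theorem 3.2** (Nonconvex Nesterov method)**.** *For each $\alpha\in(\frac32,+\infty]$ there is a constant $\sigma_0>0$, depending only on $\alpha$, with the following property. Let $f:\mathbb R^n\to\mathbb R$ be polynomially tame and of class $C^4$. Let $(1-\beta_k)$ be a friction of order $\rho$ and strength $\alpha$. Let $(x^k)$ be generated by (1), and assume that for some $R>0$*

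$$\sup_k\|x^k\|\le R,\qquad s\,\Lambda(f,R)\le\sigma_0.\tag{21}$$

*Then $\sum_k\|x^{k+1}-x^k\|<+\infty$, and $x^k$ converges to a critical point $x^*$ of $f$. Moreover, there is $\nu>1+\rho$ such that*

$$f(x^k)\le f(x^*)+O(k^{-\nu}),$$

*and the estimates (10) hold with $g^j=\nabla f(y^j)$. In particular, $\nu>2$ for the classical coefficients $\beta_k=1-3/k+o(1/k)$.*

*Proof.* Choose $\theta\in(0,\frac12)$ with $(1-\theta)\alpha>\frac32+2\theta$, and take $\sigma_0$ from Lemma 3.1. After normalization, A1–A3 hold for all large $k$, with a friction of order $\rho$ and strength $(1-\theta)\alpha$. Theorem 2.8 applies. Since $u^k=x^{k+1}-x^k$ and $y^k-x^k\to0$, the sequence $(x^k)$ has finite length and the same limit as $(y^k)$. Finally, $f(x^{k+1})\le f(y^k)$ by the descent lemma, because $\sigma_0\le1$. □

**Corollary 3.3** (Coercive functions)**.** *Let $f$ and $(\beta_k)$ be as in Theorem 3.2, with $f$ coercive, and let $x^1=x^0$. There is $s_0>0$ such that the conclusions of Theorem 3.2 hold for every $s\in(0,s_0)$.*

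*Proof.* After a dilation, we may assume that $[f\le f(x^0)+1]\subset B(0,\frac14)$. It suffices to show that the iterates stay in $B(0,1)$ for small $s$. We apply Lemma 3.1 to the function $sf$. Fix $k_0\ge1$ such that $1-\beta_k\le\bar\gamma$ for $k\ge k_0$. The points $x^0,\dots,x^{k_0+1}$ are within $O(s)$ of $x^0$, so $H_{k_0}=sf(x^0)+O(s^2)$.

Suppose that $x^0,\dots,x^{k+1}\in B(0,1)$ for some $k\ge k_0$. Then $H_k\le H_{k_0}$, and A3 gives

$$sf(y^k)+(\tfrac12-\theta)\|u^k\|^2\le sf(x^0)+O(s^2),$$

uniformly in $k$. For small $s$, it follows that $\|y^k\|\le\frac14$ and $\|u^k\|=O(\sqrt s)$. Hence $x^{k+2}=y^k+O(\sqrt s)\in B(0,1)$, which completes the induction. □

**Remark 3.4.** (a) The pointwise estimate on the values is one-sided, since the method is not monotone and $x^*$ may be a saddle point. It is two-sided when $x^*$ is a local minimizer, and it is always two-sided on average by (10).

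(b) For $\rho=1$, the last estimate in (10) gives $\min_{j\le k}\|\nabla f(y^j)\|^2=o(k^{-3})$.

(c) Lemma 3.1 does not use tameness. For any $C^4$ function and any $\beta_k\to1$ in $[0,1]$, condition (21) implies $\sum_k\|\nabla f(y^k)\|^2<+\infty$.

### 3.3 Examples

**Example 3.5** (The threshold $3/2$ is sharp for the rate)**.** Let $f(x)=x^4$ on $\mathbb R$, let $s>0$, and let $\beta_k=k/(k+\alpha)$ with $0<\alpha\le\frac32$. Near the origin, the usual convex estimate shows that $f(x^k)+\frac1{2s}|x^k-x^{k-1}|^2$ is nonincreasing. So (21) holds for all small initial data, whatever the value of $\sigma_0$. We claim that, for almost every $(x^0,x^1)$, the estimate $f(x^k)=O(k^{-\nu})$ fails for every $\nu>2$.

Fix a rational $\nu\in(2,4)$ and an integer $D$. It suffices to show that the initial pairs for which $|x^k|\le Dk^{-\nu/4}$ for all $k\ge1$ form a null set. Let $\mathcal N_k$ be the set of the corresponding pairs $(x^{k-1},x^k)$.

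For such a sequence, and for $0\le l<\lceil k^{\nu/4}\rceil$,

$$u^{k+l}=\beta_{k+1}\cdots\beta_{k+l}\,u^k+O(l\,k^{-3\nu/4}).$$

The products are bounded below by a positive constant, and the sum over $l$ of the left sides is $O(k^{-\nu/4})$. Hence $|u^k|=O(k^{-\nu/2})$, and the area of $\mathcal N_k$ is $O(k^{-3\nu/4})=o(k^{-\alpha})$.

The map $(x^{k-1},x^k)\mapsto(x^k,x^{k+1})$ has Jacobian $\beta_k(1-12s(y^k)^2)$. For $k$ beyond some $k_0$, this map is injective on $\mathcal N_k$, and its Jacobian there is at least $\beta_k(1-Ck^{-\nu/2})>0$. Since $\nu>2$,

$$\operatorname{area}(\mathcal N_k)\ge C^{-1}k^{-\alpha}\operatorname{area}(\mathcal N_{k_0}).$$

So $\mathcal N_{k_0}$ is null. The Jacobians of the first steps vanish only on lines, so $\mathcal N_1$ is null as well.

**Example 3.6** (The Lipschitz constant of $\nabla f$ does not determine a safe step)**.** Take $s=1$ and $\beta_k=k/(k+3)$. We construct $C^4$ semi-algebraic functions on $\mathbb R^2=\mathbb C$, with $\sup\|\nabla^2f\|$ arbitrarily small, for which (1) has bounded nonconvergent sequences.

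Let $P$ be a large integer, and put

$$X_j=e^{2\pi\mathrm i j/P},\qquad Y_j=2X_j-X_{j-1},\qquad\ell=|X_1-X_0|<1.$$

Then $Y_j-X_{j+1}=\ell^2X_j$, and distinct points $Y_j$ are at least $\ell$ apart. Let $\psi$ be a $C^4$ semi-algebraic function equal to $1$ on $B(0,\frac14)$ and to $0$ outside $B(0,\frac13)$. Define

$$f(y)=\sum_{j=1}^P\psi\Big(\frac{y-Y_j}\ell\Big)\Big(\ell^2\langle X_j,y-Y_j\rangle+\frac\ell2\|y-Y_j\|^2\Big).$$

The supports are disjoint, so $\|\nabla^2f\|\le C\ell$. As long as $\|y^k-Y_k\|\le\ell/4$, the errors $w^k=x^k-X_k$ satisfy

$$w^{k+1}=(1-\ell)\big[w^k+\beta_k(w^k-w^{k-1})-(1-\beta_k)(X_k-X_{k-1})\big].$$

The limiting linear recursion has characteristic roots of modulus $\sqrt{1-\ell}<1$, and the forcing term tends to $0$. If $w^{k_0-1}=w^{k_0}=0$ with $k_0$ large, the errors therefore remain small enough for this formula to apply, and they tend to $0$. For small $\ell$, the map $y\mapsto y-\nabla f(y)$ is bijective, so (1) can be solved backwards to produce $(x^0,x^1)$. The resulting sequence is bounded and has $P$ cluster points.

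## 4 Inertial subgradient dynamics

In continuous time no modified energy is needed, and $f$ may be nonsmooth. We consider $C^1$ curves $x:[t_0,+\infty)\to\mathbb R^n$, with $\dot x$ locally absolutely continuous, such that

$$\ddot x(t)+\gamma(t)\dot x(t)+\partial f(x(t))\ni0\qquad\text{for almost every }t.\tag{22}$$

**Theorem 4.1** (Vanishing friction)**.** *Let $f$ be polynomially tame, and let $\gamma$ be a continuous friction of order $\rho$ and strength $\alpha$. Assume either that $\alpha>3$, or that $\alpha>2$ and $f$ has a locally Lipschitz gradient. Then every bounded solution of (22) has finite length and converges to a critical point $x^*$. Moreover, for some $\nu>1+\rho$,*

$$0\le f(x(t))-f(x^*)+\tfrac12\|\dot x(t)\|^2=O(t^{-\nu}).$$

*Proof.* Put $g=-\ddot x-\gamma\dot x$ and $H=f(x)+\frac12\|\dot x\|^2$. By the chain rule for definable locally Lipschitz functions [12], $\dot H=-\gamma\|\dot x\|^2$ almost everywhere. After subtracting a constant from $f$, we may assume that $H$ decreases to $0$.

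Take $c=1$ in the first case and $c=\frac12$ in the second. There is $\alpha'<\alpha$ such that $\mu=\alpha'/(c+\frac12)>2$. Choose $h$ and $\nu_0$ as in (13). Given $\varepsilon\in(0,h/4)$, take $\delta$ from Corollary 2.7, and choose $\nu\in(1+\rho,\nu_0]$ with $\nu(1-2\delta)<1+\rho$.

Let $K$ be large, with $E:=H(K)\ge K^{-\nu}$, and put $K'=(1+h)K$. Then

$$\mathcal S:=\int_K^{K'}\|\dot x\|^2\,dt\le\frac{K'}{\alpha'}\big(H(K)-H(K')\big)\le CKE.$$

Choose $t_1\in[K,K+\varepsilon K]$ and $t_2\in[K'-\varepsilon K,K']$ at which $\|\dot x\|\le C\sqrt{E/\varepsilon}$. Let $V$ be the field of Corollary 2.7 at level $E$, on a ball containing the trajectory. Integration by parts gives

$$\begin{aligned}\int_{t_1}^{t_2}\langle V(x),g\rangle\,dt&=\int_{t_1}^{t_2}\big\langle(V\circ x)'-\gamma V(x),\dot x\big\rangle\,dt-\big[\langle V(x),\dot x\rangle\big]_{t_1}^{t_2}\\&\le(c+\varepsilon)\mathcal S+O\big(E^{\delta+1/2}K^{(1-\rho)/2}\big).\end{aligned}$$

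The last term is $o(KE)$, as in (17). On $[K,K']$ we have $f(x)\le E$ and $|f(x)|\le E+\|\dot x\|^2$. Corollary 2.7 therefore yields

$$(h-2\varepsilon)K\,H(K')\le\int_{t_1}^{t_2}H\,dt\le\Big(c+\frac12\Big)\mathcal S+C\varepsilon KE+o(KE).$$

This is the inequality that opens Step 3 in the proof of Theorem 2.8, with $\theta=0$. That step gives $H(t)=O(t^{-\nu})$. By the Cauchy–Schwarz inequality,

$$\int_K^{2K}\|\dot x\|\,dt\le CK^{(1+\rho-\nu)/2},$$

so the trajectory has finite length and a limit $x^*$.

Now $\frac12\|\dot x\|^2=H-f(x)$ converges. Its limit is $0$ because $\|\dot x\|$ is integrable, and hence $f(x^*)=0$. Suppose that $0\notin\partial f(x^*)$. By separation and upper semicontinuity of $\partial f$, there is a vector $w$ with $\langle g(t),w\rangle\ge1$ for almost all large $t$. Then $\langle\ddot x,w\rangle\le-\frac12$ for almost all large $t$, which contradicts $\dot x\to0$. □

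**Remark 4.2** (Both thresholds are sharp for the rate)**.** (a) For $f(x)=x^2/2$ and $\gamma(t)=2/t$, the curve $x(t)=(\sin t)/t$ is a solution. It has infinite length, and $t^2f(x(t))$ does not tend to $0$.

(b) For $f(x)=|x|$ and $\gamma(t)=3/t$, the Lyapunov function $t^2|x|+\frac12(2x+t\dot x)^2$ of [30] is constant along solutions, so $x(t)\to0$. If the constant is positive, $t^2|x(t)|$ cannot tend to $0$. Otherwise $t\dot x$ would have a nonzero limit, and $x$ would be unbounded.

## 5 Conclusion

In the analysis of descent methods, tame geometry replaces convexity through the KL inequality. For inertial methods it does so through Euler fields, which bound the mean potential energy by the mean kinetic energy with a universal constant. As a result, bounded sequences of Nesterov's method with small steps converge on $C^4$ semi-algebraic and on analytic problems, and their values exceed the limit by at most $o(k^{-2})$.

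These results are asymptotic. The exponent $\nu$ and the constants depend on the problem and are not computed here, and the limit is only shown to be critical. Below the thresholds the rate can fail, but we do not determine when the iterates still converge. Nonsmooth functions are covered by the abstract theorem and in continuous time. We have not verified A1–A3 for accelerated forward-backward splitting, and Example 3.6 shows that such an extension would need more than a Lipschitz gradient for the smooth part.

## References

[1] Alvarez, F., Attouch, H., Bolte, J., Redont, P., A second-order gradient-like dissipative dynamical system with Hessian-driven damping, J. Math. Pures Appl., **81** (2002), 747–779.

[2] Attouch, H., Bolte, J., Svaiter, B.F., Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods, Math. Program., **137** (2013), 91–129.

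[3] Attouch, H., Chbani, Z., Peypouquet, J., Redont, P., Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity, Math. Program., **168** (2018), 123–175.

[4] Attouch, H., Peypouquet, J., The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$, SIAM J. Optim., **26** (2016), 1824–1834.

[5] Aujol, J.-F., Dossal, C., Rondepierre, A., Optimal convergence rates for Nesterov acceleration, SIAM J. Optim., **29** (2019), 3131–3153.

[6] Bégout, P., Bolte, J., Jendoubi, M.A., On damped second-order gradient systems, J. Differential Equations, **259** (2015), 3115–3143.

[7] Bolte, J., Daniilidis, A., Lewis, A., Shiota, M., Clarke subgradients of stratifiable functions, SIAM J. Optim., **18** (2007), 556–572.

[8] Boţ, R.I., Fadili, J., Nguyen, D.-K., The iterates of Nesterov's accelerated algorithm converge in the critical regimes, preprint (2025).

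[9] Cabot, A., Engler, H., Gadat, S., On the long time behavior of second order differential equations with asymptotically small dissipation, Trans. Amer. Math. Soc., **361** (2009), 5983–6017.

[10] Chambolle, A., Dossal, C., On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm", J. Optim. Theory Appl., **166** (2015), 968–982.

[11] Chzhen, E., Schechtman, S., On convergence rates of subgradient descent on semialgebraic functions, arXiv:2604.17060 (2026).

[12] Davis, D., Drusvyatskiy, D., Kakade, S., Lee, J.D., Stochastic subgradient method converges on tame functions, Found. Comput. Math., **20** (2020), 119–154.

[13] van den Dries, L., Miller, C., Geometric categories and o-minimal structures, Duke Math. J., **84** (1996), 497–540.

[14] Fefferman, C., Shvartsman, P., Sharp finiteness principles for Lipschitz selections, Geom. Funct. Anal., **28** (2018), 1641–1705.

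[15] Gupta, K., Wojtowytsch, S., Nesterov acceleration in benignly non-convex landscapes, International Conference on Learning Representations (2025).

[16] Hairer, E., Lubich, C., Wanner, G., *Geometric Numerical Integration*, 2nd ed., Springer, 2006.

[17] Haraux, A., Jendoubi, M.A., Asymptotics for a second order differential equation with a linear, slowly time-decaying damping term, Evol. Equ. Control Theory, **2** (2013), 461–470.

[18] Jang, U., Ryu, E.K., Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof, preprint (2025).

[19] Jin, C., Netrapalli, P., Jordan, M.I., Accelerated gradient descent escapes saddle points faster than gradient descent, Conference on Learning Theory (2018).

[20] Kurdyka, K., Mostowski, T., Parusiński, A., Proof of the gradient conjecture of R. Thom, Ann. of Math., **152** (2000), 763–792.

[21] Lai, L., Song, M., On the diameter of subgradient sequences in o-minimal structures, arXiv:2511.06868 (2025).

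[22] László, S.C., Convergence rates for an inertial algorithm of gradient type associated to a smooth non-convex minimization, Math. Program., **190** (2021), 285–329.

[23] Li, H., Lin, Z., Accelerated proximal gradient methods for nonconvex programming, Advances in Neural Information Processing Systems, **28** (2015).

[24] Miller, C., Exponentiation is hard to avoid, Proc. Amer. Math. Soc., **122** (1994), 257–259.

[25] Nesterov, Yu., A method of solving a convex programming problem with convergence rate $O(1/k^2)$, Soviet Math. Dokl., **27** (1983), 372–376.

[26] Nguyen, N., Valette, G., Lipschitz stratifications in o-minimal structures, Ann. Sci. Éc. Norm. Supér., **49** (2016), 399–421.

[27] Ochs, P., Chen, Y., Brox, T., Pock, T., iPiano: inertial proximal algorithm for nonconvex optimization, SIAM J. Imaging Sci., **7** (2014), 1388–1419.

[28] Parusiński, A., Lipschitz stratification of subanalytic sets, Ann. Sci. Éc. Norm. Supér., **27** (1994), 661–696.

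[29] Shi, B., Du, S.S., Jordan, M.I., Su, W.J., Understanding the acceleration phenomenon via high-resolution differential equations, Math. Program., **195** (2022), 79–148.

[30] Su, W., Boyd, S., Candès, E.J., A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, J. Mach. Learn. Res., **17** (2016), no. 153, 1–43.
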